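\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assum}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\be}{{\bf e}}
\newcommand{\bc}{{\bf c}}
\newcommand{\br}{{\bf r}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bI}{{\bf I}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

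\title{One moving cut for the Celis-Dennis-Tapia problem,\\ and bounds on the number of cuts needed with $m$ ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consolini and Locatelli bound the Celis-Dennis-Tapia (CDT) problem by minimizing a Lagrangian function over a ball and one or two linear cuts. We study how far such subproblems can go if each of them may produce a new cut, valid for the feasible points whose objective value does not exceed a given target. For a quadratic program with $m\geq 2$ quadratic constraints, one of which is a ball, we prove that the process converges to the convex hull of these points, in every dimension, if each subproblem contains $m$ cuts. The number $m$ cannot be reduced. With $m-2$ cuts there are instances, defined by $m$ balls, where the dual Lagrangian bound is arbitrarily poor and cannot be improved at all, even by branching. Hence, the number of cuts needed to close the duality gap is $m-1$ or $m$. For strictly feasible problems with convex constraints it is $m-1$ if all the constraints are balls, if branching is allowed, or if $m=2$. In particular, for every strictly feasible CDT problem a single cut, moved $O(1/\varepsilon^2)$ times, certifies the optimal value up to $\varepsilon$. The constant depends only on the norm of the objective function.
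\end{abstract}

\section{Introduction}
For $m\geq 2$ we consider the problem
\begin{equation}
\label{eq:prob}
\begin{array}{lll}
p^\star=\min & f(\bx)=\bx^\top \bQ\bx+{\bf q}^\top \bx+q_0 \\[4pt]
& g(\bx)=\bx^\top\bx-1\leq 0 \\[4pt]
& h_i(\bx)=\bx^\top \bA_i\bx+{\bf a}_i^\top\bx-a_{i0}\leq 0, & i=1,\ldots,m-1,
\end{array}
\end{equation}
where $\bx\in\R^n$ and the matrices are symmetric. We denote the unit ball by $G$. For $m=2$ and $\bA_1$ positive definite, \eqref{eq:prob} is the Celis-Dennis-Tapia (CDT) problem \cite{Celis85}. Its dual Lagrangian bound, which equals the Shor bound, is not always exact, and the instances with a gap are characterized in \cite{Ai09}. The algorithms in \cite{Bienstock16,Consolini17,Sakaue16} solve the CDT problem in polynomial time, but at a high cost. Much work has therefore gone into stronger relaxations. These use SOC-RLT constraints in \cite{Burer13}, lifted-RLT constraints in \cite{Yang16}, Kronecker products in \cite{Anstreicher17}, additional variables in \cite{Burer23}, and the cone of Lorentz separable matrices in \cite{Burer26}. To our knowledge, none of them has been proved exact for all instances. In \cite{Anstreicher24} the gap is attacked by branching.

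In \cite{Consolini23} Consolini and Locatelli follow a cheaper route. They dualize the second constraint and minimize the Lagrangian function over the ball intersected with one or two supporting halfspaces of the ellipsoid. They prove that one such cut improves every inexact dual bound, and then they adjust the cuts locally. With one cut the adjustment stalls on an example with two variables. With two cuts it solves 211 of the 212 hard instances of \cite{Burer13}. The approach is fast because each subproblem has very few cuts. A trust region problem with a fixed number of linear constraints is solvable in polynomial time \cite{Bienstock14}, while the problem with arbitrarily many is NP-hard.

In this paper we ask what can be proved with subproblems of this kind, if each of them contains at most $k$ cuts. We let every subproblem generate a new linear cut, which can be used in later subproblems. The cuts only have to be valid for the set $F_t$ of feasible points with $f(\bx)\leq t$, where $t$ is a target, for instance the best known value minus a tolerance. If the cuts exclude the whole ball, then $p^\star>t$. We obtain the following results.
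\begin{itemize}
\item With $k=m$ the process converges to the convex hull of $F_t$, for all data and all $t$ (Proposition~\ref{prop:hull}). With $k=m-1$ this is false in every dimension $n\geq m$, even for balls (Proposition~\ref{prop:lowhull}).
\item With $k=m-2$ and $n\geq m-1$, the dual bound may not improve at all, although the gap is arbitrarily large compared with the range of $f$ over the feasible region (Proposition~\ref{prop:lowgap}). Branching does not help. For strictly feasible problems with convex constraints, $k=m-1$ closes the gap if the constraints are balls or if branching is allowed (Propositions~\ref{prop:rounds} and~\ref{prop:branch}).
\item For every strictly feasible CDT problem $k=1$ closes the gap, and only the latest cut has to be stored. The number of moves needed for accuracy $\varepsilon$ is $O(1/\varepsilon^2)$, independently of $n$ and of the second ellipsoid (Proposition~\ref{prop:cdt}).
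\end{itemize}
Thus, the one-cut subproblem of \cite{Consolini23} is enough for all such CDT instances, but not for three ellipsoids, and the two-cut subproblem is enough for three ellipsoids, but not for four. We leave one case undecided: for $m\geq 3$ general ellipsoids and no branching, we do not know whether closing the gap takes $m-1$ or $m$ cuts.

The use of a target value is borrowed from optimality-based domain reduction \cite{Ryoo96}, whose limits under iteration are studied in \cite{Caprara10,Caprara16}. Cuts obtained from Lagrangian subproblems are also a known tool, see, e.g., \cite{Nowak05}. The closest convergence result that we know is due to Kojima and Tun\c{c}el \cite{Kojima00}, with bounds on the number of rounds in \cite{Kojima01}. Their successive relaxations reach the convex hull of any compact set defined by quadratic inequalities. However, each relaxation contains new quadratic inequalities, such as the products of supporting inequalities in directions which span the whole space. Here only linear cuts are added, and the number of them in a subproblem does not depend on $n$. Further related results are recalled where we use similar ideas.

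Section~\ref{sec:cuts} defines the cutting process. Section~\ref{sec:lower} contains the examples which bound $k$ from below. In Section~\ref{sec:upper} we prove the upper bounds for general $m$, and in Section~\ref{sec:cdt} we turn to the CDT problem.

\section{Bounds obtained from Lagrangian cuts}
\label{sec:cuts}
Let $\bh=(h_1,\ldots,h_{m-1})$ and, for $\lambda\in\R^{m-1}_+$, let $L_\lambda=f+\lambda^\top\bh$. The dual Lagrangian bound is
\[
\bar p=\sup_{\lambda\geq 0}\ \min_{\bx\in G}L_\lambda(\bx).
\]
We fix a target $t\in\R$ and set $F_t=\{\bx\in G:\ \bh(\bx)\leq{\bf 0},\ f(\bx)\leq t\}$.

\begin{definition}
\label{def:cut}
Let $X\subset\R^n$ be a polyhedron. An affine function $\ell$ is a \emph{Lagrangian cut from $X$} if there exist $\alpha\geq 0$ and $\lambda\in\R^{m-1}_+$ such that
\begin{equation}
\label{eq:cut}
\ell(\bx)\leq\alpha\,(f(\bx)-t)+\lambda^\top\bh(\bx)\qquad\forall\,\bx\in G\cap X.
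\end{equation}
\end{definition}

The inequality $\ell\leq 0$ then holds on $F_t\cap X$. Given $\alpha$, $\lambda$ and the gradient of $\ell$, the best constant term is found by minimizing one quadratic function over $G\cap X$. For $\alpha=1$ this is the subproblem of \cite{Consolini23} with a modified linear term.

\begin{definition}
Let $T\subset G$ be compact and convex, and let $k\geq 0$. Consider all polyhedra $X\supset T$ defined by at most $k$ linear inequalities. We denote by $R_k(T)$ the set of points of $T$ which satisfy $\ell\leq 0$ for all Lagrangian cuts $\ell$ from all these polyhedra. The \emph{process with $k$ cuts} is the sequence
\[
T_0=G,\qquad T_{j+1}=R_k(T_j),\qquad T_\infty=\bigcap_{j\geq 0}T_j .
\]
The \emph{bound with $k$ cuts}, denoted by $\bar p_k$, is the supremum of the targets $t$ for which $T_\infty=\emptyset$.
\end{definition}

We call each application of $R_k$ a round. The sets $T_j$ are compact, convex and nested, and they contain $F_t$. Hence $T_\infty\supset\conv F_t$ and $\bar p_k\leq p^\star$. Moreover, every open set containing $T_\infty$ contains some $T_j$. In particular, $T_\infty$ is empty only if some $T_j$ is.

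\begin{remark}
If $\min_{G\cap X}L_\lambda>t$, then a positive constant is a Lagrangian cut from $X$. Taking $X=\R^n$ we see that $\bar p_k\geq\bar p$. For convex $h_i$, the supporting hyperplanes of the constraints are given by Lagrangian cuts with $\alpha=0$ and $X=\R^n$. Thus, every bound of \cite{Consolini23} with $k$ supporting hyperplanes, however they are chosen, is reached within two rounds.
\end{remark}

A round involves infinitely many cuts, but finitely many are enough in the following sense.

\begin{lemma}
\label{lem:finite}
Let $U\supset T_j$ be open (possibly $U=T_j=\emptyset$). There is a finite sequence of Lagrangian cuts such that the points of $G$ which satisfy all of them lie in $U$, and each cut is derived from at most $k$ inequalities implied by $\bx\in G$ and by the preceding cuts.
\end{lemma}
\begin{proof}
The claim is trivial for $j=0$. Assume that it holds for $j$ and let $U\supset T_{j+1}$. We may suppose that $T_j\neq\emptyset$. By compactness, there are $\eta>0$ and finitely many cuts $\ell_1,\ldots,\ell_N$ among those defining $R_k(T_j)$ such that
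\[
\{\bx\in G:\ \dist(\bx,T_j)\leq\eta,\ \ell_1(\bx)\leq\eta,\ldots,\ell_N(\bx)\leq\eta\}\subset U .
\]
Again by compactness, $\ell_i-\eta$ still satisfies \eqref{eq:cut} after the inequalities defining the corresponding polyhedron are slightly relaxed. The relaxed inequalities and the condition $\dist(\bx,T_j)\leq\eta$ hold on an open set $U'\supset T_j$. We take the sequence for $U'$ and append the cuts $\ell_i-\eta$.
\end{proof}

The quantitative results require the following assumption, which will be invoked explicitly.

\begin{assum}
\label{ass:main}
The matrices $\bA_i$ are positive semidefinite, $f$ is not constant, and
\[
h_0=\min_{\bx\in G}\ \max_{1\leq i\leq m-1} h_i(\bx)<0 .
\]
\end{assum}

We set $B=2\|\bQ\|+\|{\bf q}\|$, where $\|\bQ\|$ is the spectral norm. This is a Lipschitz constant for $f$ over $G$. For $\Lambda\geq 0$ we also set
\[
D_\Lambda=\Big\{\lambda\in\R_+^{m-1}:\sum_i\lambda_i\leq\Lambda\Big\},\qquad
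f_\Lambda=\max_{\lambda\in D_\Lambda}L_\lambda=f+\Lambda\max\{0,h_1,\ldots,h_{m-1}\}.
\]
The next lemma is a standard exact penalty estimate.

\begin{lemma}
\label{lem:penalty}
Under Assumption~\ref{ass:main}, if $\Lambda=2B/|h_0|$, then $f_\Lambda\geq p^\star$ on $G$.
\end{lemma}
\begin{proof}
The claim is clear at feasible points. Let $\bx\in G$ have $\eta=\max_ih_i(\bx)>0$, let $h_0$ be attained at $\bx_0$, and let $\theta=\eta/(\eta+|h_0|)$. By convexity, $\bx+\theta(\bx_0-\bx)$ is feasible. Hence $p^\star\leq f(\bx)+2B\theta\leq f(\bx)+\Lambda\eta$.
\end{proof}

\section{Lower bounds on the number of cuts}
\label{sec:lower}
Our examples are farthest point problems over an intersection of balls. For such problems Lagrangian duality is known to be exact when the balls are few compared with the dimension \cite{Beck07}. Let $E\subset\R^n$ be a subspace with orthogonal projector $\bP$, let $0<\beta<1$, and let $\bc_1,\ldots,\bc_m\in E$ have norm $\beta$. We consider
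\begin{equation}
\label{eq:balls}
\min\ \{-\|\bP\bx\|^2\ :\ \|\bx-\bc_i\|^2-1\leq 0,\ i=1,\ldots,m\}.
\end{equation}
The definitions of Section~\ref{sec:cuts} are invariant under translations. So, in this section we let $G$ be the ball centered at $\bc_m$, and $h_1,\ldots,h_{m-1}$ be the other constraint functions. The origin is strictly feasible.

\begin{lemma}
\label{lem:survive}
In problem \eqref{eq:balls}, let $k<\dim E$ and $t\geq\beta^2-1$. If ${\bf 0}\in T$, then ${\bf 0}\in R_k(T)$.
\end{lemma}
\begin{proof}
Let $X\supset T$ be defined by at most $k$ inequalities, and let $\ell$ be a Lagrangian cut from $X$. Some unit vector $\bv\in E$ is orthogonal to the normals of all the inequalities. Since ${\bf 0}\in X$, the line $\R\bv$ lies in $X$. On this line,
\[
f(\tau\bv)=-\tau^2,\qquad \|\tau\bv-\bc_i\|^2-1=\tau^2-2\tau\,\bc_i^\top\bv-(1-\beta^2).
\]
The line meets the boundary of $G$ at two values $\tau_-<0<\tau_+$ with $\tau_-\tau_+=\beta^2-1$. We give them the weights $\tau_+/(\tau_+-\tau_-)$ and $-\tau_-/(\tau_+-\tau_-)$, respectively. Then $\tau$ has average $0$ and $\tau^2$ has average $1-\beta^2$. Therefore each $h_i$ has average $0$, $f$ has average $\beta^2-1\leq t$, and $\ell$ has average $\ell({\bf 0})$. Averaging \eqref{eq:cut} over the two points gives $\ell({\bf 0})\leq 0$.
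\end{proof}

\begin{proposition}
\label{prop:lowgap}
Let $m\geq 2$, $n\geq m-1$ and $C>0$. There is an instance with $m$ unit balls, satisfying Assumption~\ref{ass:main}, such that
\[
\bar p_{m-2}=\bar p<p^\star ,
\]
and $p^\star-\bar p$ exceeds $C$ times the difference between the maximum and the minimum of $f$ over the feasible region.
\end{proposition}
\begin{proof}
Let $\dim E=m-1$ and let the points $\bc_i$ be the vertices of a regular simplex centered at the origin. With $\lambda_i=1/m$ for all $i$, we have on $G$
\[
L_\lambda(\bx)\geq L_\lambda(\bx)+g(\bx)/m=\|\bx\|^2-\|\bP\bx\|^2+\beta^2-1\geq\beta^2-1 .
\]
Hence $\bar p\geq\beta^2-1$. By Lemma~\ref{lem:survive}, $\bar p_{m-2}\leq\beta^2-1$, so that both bounds equal $\beta^2-1$.

The simplex contains the ball of $E$ with center ${\bf 0}$ and radius $\beta/(m-1)$. Thus, for every $\bx$ there is an index $i$ with $\bc_i^\top\bx\leq-\beta\|\bP\bx\|/(m-1)$. If $\bx$ is feasible, the $i$-th constraint gives $2\beta\|\bP\bx\|/(m-1)\leq 1-\beta^2$. Therefore
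\[
0<-p^\star\leq\frac{(m-1)^2(1-\beta^2)^2}{4\beta^2}.
\]
The maximum of $f$ over the feasible region is $0$, and $(p^\star-\bar p)/|p^\star|\to+\infty$ as $\beta\to 1$.
\end{proof}

\begin{remark}
\label{rem:robust}
The obstruction does not depend on which ball is kept in the subproblems. It persists under branching: if $G$ is covered by compact convex cells and the process is started from each cell, then by Lemma~\ref{lem:survive} a cell containing the origin is never discarded for $t\geq\bar p$. It is also stable. Fix $t\in(\bar p,p^\star)$ and, in the proof of Lemma~\ref{lem:survive}, replace $\tau_\pm$ with $\theta\tau_\pm$, where $\theta<1$ is close to $1$. The averages of $f-t$ and of the functions $h_i$ become negative numbers independent of $\bv$. Hence, for all sufficiently small perturbations of the coefficients of $f$ and $\bh$, the process with $m-2$ cuts still has ${\bf 0}\in T_\infty$, while $F_t$ remains empty by compactness.
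\end{remark}

\begin{proposition}
\label{prop:lowhull}
Let $n\geq m\geq 2$. There are an instance with $m$ unit balls, satisfying Assumption~\ref{ass:main}, and a target $t$ with $F_t\neq\emptyset$, for which the process with $m-1$ cuts has $T_\infty\neq\conv F_t$.
\end{proposition}
\begin{proof}
Let $E$ be spanned by the first $m$ coordinate vectors $\be_i$, and let $\bc_i=\beta\be_i$ and $t=\beta^2-1$. The point $\sqrt{1-\beta^2}\,\be_1$ belongs to $F_t$. Every $\bx\in F_t$ satisfies
\[
1-\beta^2\leq\|\bP\bx\|^2\leq\|\bx\|^2\leq 1-\beta^2+2\beta x_i,\qquad i=1,\ldots,m.
\]
Hence $x_1,\ldots,x_m\geq 0$ and $x_1+\cdots+x_m\geq\|\bP\bx\|\geq\sqrt{1-\beta^2}$. It follows that ${\bf 0}\notin\conv F_t$, while ${\bf 0}\in T_\infty$ by Lemma~\ref{lem:survive}.
\end{proof}

\section{Exactness with $m$ cuts}
\label{sec:upper}
In Lemma~\ref{lem:survive} a point survives because the Lagrangian has more concave directions than there are cuts. In general the number of concave directions can be as large as $n$. We now show that the multipliers can always be chosen so that it is at most $m-1$.

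\subsection{Multipliers with few negative eigenvalues}
Let $\Pi\subset\R^n$ be an affine subspace of dimension $N$. For $\lambda\geq 0$, let $\gamma_1(\lambda)\leq\cdots\leq\gamma_N(\lambda)$ be the eigenvalues of the quadratic form $\bQ+\sum_i\lambda_i\bA_i$ restricted to the directions of $\Pi$. We set
\[
\mu(\lambda)=\max\{0,-\gamma_m(\lambda)\}\ \ \mbox{if } N\geq m,\qquad\mu(\lambda)=0\ \ \mbox{if } N<m .
\]
Then the restriction of $L_\lambda+\mu(\lambda)g$ to $\Pi$ has a Hessian with at most $m-1$ negative eigenvalues.

\begin{proposition}
\label{prop:shift}
For every $\Lambda\geq 0$ and every $\bx\in G\cap\Pi$,
\begin{equation}
\label{eq:shift}
\max_{\lambda\in D_\Lambda}\ \big[L_\lambda(\bx)+\mu(\lambda)g(\bx)\big]\ \geq\ \min_{\bz\in G\cap\Pi}f_\Lambda(\bz).
\end{equation}
\end{proposition}

With no dualized constraints, this would be the classical convexification of the trust region problem through its smallest eigenvalue (see, e.g., \cite{Flippo96}). The proposition is also related to the exactness conditions based on multiple eigenvalues in \cite{Wang22}, and to the result in \cite{Yuan90} that, for suitable multipliers, the Lagrangian Hessian at a solution of the CDT problem has at most one negative eigenvalue. What we need here is that \eqref{eq:shift} holds at \emph{every} point $\bx$.

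\begin{proof}
If $G\cap\Pi=\{\bx\}$, then either $N=0$ or $g(\bx)=0$, and the claim is trivial. Otherwise, we work in orthonormal coordinates on $\Pi$, in which $G\cap\Pi$ is a ball of $\R^N$ with positive radius. Let $V$ be the left-hand side of \eqref{eq:shift}. Let $\bS_\lambda$ be the matrix of the quadratic part of $L_\lambda+\mu(\lambda)g$, and let $\br_\lambda$ be the gradient of this function at $\bx$. Let $\bS^+_\lambda$ be obtained from $\bS_\lambda$ by replacing its negative eigenvalues with zero. The maps $\lambda\mapsto\mu(\lambda),\br_\lambda,\bS_\lambda^+$ are continuous and semialgebraic.

\emph{Step 1: a perturbation which works for all $\lambda$.} If $\mu(\lambda)>0$, then $\bS_\lambda$ has at least $m$ nonpositive eigenvalues, so that $\bS_\lambda^+$ has rank at most $N-m$. Consider the semialgebraic set
\[
Z=\{(\lambda,\be)\in D_\Lambda\times\R^N:\ \mu(\lambda)>0,\ \br_\lambda-\be\in\range\bS^+_\lambda\}.
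\]
The dimension of a semialgebraic family is at most the dimension of its base plus the largest dimension of a fiber, and projections do not increase dimension \cite[Chapter 4]{Dries98}. Thus, the projection of $Z$ on $\R^N$ is empty or has dimension at most $(m-1)+(N-m)<N$. Given $\delta>0$, we can therefore fix a vector $\be$ outside this projection with $\|\be\|\leq\delta$.

\emph{Step 2: a continuous family of minimizers.} Define
\[
\chi_\lambda(\bz)=(\br_\lambda-\be)^\top(\bz-\bx)+(\bz-\bx)^\top\bS^+_\lambda(\bz-\bx),\qquad
\varphi_\lambda=\chi_\lambda+(\delta-\mu(\lambda))\,g .
\]
We claim that, for each $\lambda\in D_\Lambda$, the function $\varphi_\lambda$ has a unique minimizer $\bz(\lambda)$ over the ball, and that $\varphi_\lambda(\bz(\lambda))\leq 0$.

If $\mu(\lambda)<\delta$, then $\varphi_\lambda$ is strictly convex and $\varphi_\lambda(\bx)\leq 0$, so the claim holds. If $\mu(\lambda)\geq\delta$, then $\br_\lambda-\be\notin\range\bS^+_\lambda$, so the gradient of the convex function $\chi_\lambda$ never vanishes. Its minimizers over the ball form a convex subset of the boundary sphere, hence a single point, at which $\chi_\lambda\leq\chi_\lambda(\bx)=0$. Since $\varphi_\lambda\geq\chi_\lambda$ on the ball, with equality on the sphere, this point is also the unique minimizer of $\varphi_\lambda$. The claim is proved.

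By Berge's maximum theorem \cite{Berge63}, uniqueness implies that $\lambda\mapsto\bz(\lambda)$ is continuous. Expanding $L_\lambda+\mu(\lambda)g$ around $\bx$ and using $\bS_\lambda\preceq\bS_\lambda^+$, we obtain at $\bz=\bz(\lambda)$
\begin{equation}
\label{eq:value}
\begin{split}
L_\lambda(\bz)&\leq V+\chi_\lambda(\bz)+\be^\top(\bz-\bx)-\mu(\lambda)g(\bz)\\
&=V+\varphi_\lambda(\bz)+\be^\top(\bz-\bx)-\delta g(\bz)\ \leq\ V+3\delta .
\end{split}
\end{equation}

\emph{Step 3: a fixed point.} Map $\lambda\in D_\Lambda$ to the Euclidean projection of $\lambda+\bh(\bz(\lambda))$ on $D_\Lambda$. By Brouwer's theorem this map has a fixed point $\bar\lambda$. With $\bar\bz=\bz(\bar\lambda)$, we have $(\lambda-\bar\lambda)^\top\bh(\bar\bz)\leq 0$ for all $\lambda\in D_\Lambda$. Hence $f_\Lambda(\bar\bz)=L_{\bar\lambda}(\bar\bz)\leq V+3\delta$ by \eqref{eq:value}. Since $\delta>0$ is arbitrary, \eqref{eq:shift} follows.
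\end{proof}

\subsection{Cutting off a point}
The next lemma shows that $k$ nearly parallel cuts can control a subspace of dimension $k$ near a farthest point of $T$.

\begin{lemma}
\label{lem:apex}
Let $W$ be a subspace of dimension $k\geq 1$ with orthogonal projector $\bP$. Let $\psi=L_\lambda+\mu g-t$ with $\lambda\geq 0$ and $\mu\geq 0$, and assume that the matrix $\bS$ of the quadratic part of $\psi$ satisfies, for some $K\geq 0$,
\begin{equation}
\label{eq:curv}
\bw^\top\bS\bw\geq-K\|\bP\bw\|\qquad\mbox{whenever }\|\bw\|\leq 2 .
\end{equation}
Let $T\subset G$ be compact and convex, and let $\bx\in T$, $\by\in\R^n$ and $0<d\leq\rho$ be such that
\[
\|\bP(\bz-\by)\|\leq\rho\quad\forall\,\bz\in T,\qquad\|\bP(\bx-\by)\|\geq\rho-d .
\]
If $\psi(\bx)>3kK\sqrt{\rho d}$, then $\bx\notin R_k(T)$.
\end{lemma}
\begin{proof}
Take an orthonormal basis $\bv_1,\ldots,\bv_k$ of $W$ such that $\bP(\bx-\by)$ is a nonnegative multiple of $\bv_1$. Let $\delta=\sqrt{2d/\rho}$, write $\bw=\bz-\bx$, and define
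\[
u_1(\bz)=d-\bv_1^\top\bw,\qquad u_j(\bz)=2d-(\bv_1+\delta\bv_j)^\top\bw,\quad j=2,\ldots,k .
\]
For $\bz\in T$ we have $\bv_1^\top(\bz-\by)\leq\rho$ and $(\bv_1+\delta\bv_j)^\top(\bz-\by)\leq\rho\sqrt{1+\delta^2}\leq\rho+d$. At $\bz=\bx$ both left-hand sides are at least $\rho-d$. Hence $T$ is contained in $X=\{u_1\geq 0,\ldots,u_k\geq 0\}$.

Note that $\bv_1^\top\bw=d-u_1(\bz)$ and $\delta\bv_j^\top\bw=d+u_1(\bz)-u_j(\bz)$ for $j\geq 2$. Therefore, for $\bz\in X$,
\[
\|\bP\bw\|\leq\sum_{j=1}^k|\bv_j^\top\bw|\leq\omega(\bz):=d+u_1(\bz)+\frac1\delta\sum_{j=2}^k\big(d+u_1(\bz)+u_j(\bz)\big).
\]
The function $\omega$ is affine, and $\omega(\bx)=2d+2(k-1)\sqrt{2\rho d}\leq 3k\sqrt{\rho d}$. By \eqref{eq:curv}, for $\bz\in G\cap X$,
\[
\ell(\bz):=\psi(\bx)+\nabla\psi(\bx)^\top\bw-K\omega(\bz)\leq\psi(\bz)\leq L_\lambda(\bz)-t .
\]
So $\ell$ is a Lagrangian cut from $X$, and $\ell(\bx)>0$.
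\end{proof}

\subsection{Convergence of the process}
The following result does not need Assumption~\ref{ass:main}. By Proposition~\ref{prop:lowhull}, its number of cuts is the smallest possible. The choice of a farthest point in the proof follows the convergence argument of \cite{Kojima00}.

\begin{proposition}
\label{prop:hull}
For every problem \eqref{eq:prob} and every target $t$, the process with $m$ cuts satisfies $T_\infty=\conv F_t$. In particular, $\bar p_m=p^\star$.
\end{proposition}
\begin{proof}
Suppose that some $\bx'\in T_\infty$ is not in the compact convex set $\conv F_t$. There is a closed ball which contains $\conv F_t$ but not $\bx'$. Let $\by$ be its center, and let $\bx$ be a point of $T_\infty$ farthest from $\by$. Then $\bx\notin F_t$ and $\rho_0=\|\bx-\by\|>0$. The hyperplane $\Pi$ through $\bx$ orthogonal to $\bx-\by$ meets $T_\infty$ only at $\bx$. Since $F_t\subset T_\infty$, we get $F_t\cap\Pi=\emptyset$.

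As $\Lambda$ increases, the compact sets $\{\bz\in G\cap\Pi: f_\Lambda(\bz)\leq t\}$ decrease to $F_t\cap\Pi$, so one of them is empty. By Proposition~\ref{prop:shift}, there is $\lambda\geq 0$ such that $\psi=L_\lambda+\mu(\lambda)g-t$ satisfies $\psi(\bx)>0$. Let $\bS$ be the $n\times n$ matrix of its quadratic part. The restriction of this form to the directions of $\Pi$ has at most $m-1$ negative eigenvalues. Let $W$ be spanned by the corresponding eigenvectors and by $\bx-\by$. Then $1\leq\dim W\leq m$, and $\bS$ is positive semidefinite on $W^\perp$. Splitting $\bw$ into its components in $W$ and $W^\perp$, we get $\bw^\top\bS\bw\geq-3\|\bS\|\,\|\bw\|\,\|\bP\bw\|$, where $\bP$ is the projector on $W$. Thus, \eqref{eq:curv} holds with $K=6\|\bS\|$.

Choose $d>0$ so small that $\psi(\bx)>3mK\sqrt{\rho d}$, where $\rho=\rho_0+d$. For $j$ large enough, $T_j$ lies in the ball with center $\by$ and radius $\rho$. Moreover, $\|\bP(\bx-\by)\|=\rho-d$. By Lemma~\ref{lem:apex}, $\bx\notin T_{j+1}$, a contradiction. The last claim follows because $F_t=\emptyset$ for $t<p^\star$.
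\end{proof}

For targets below $p^\star$, the number of rounds is bounded independently of $n$.

\begin{proposition}
\label{prop:rounds}
Let Assumption~\ref{ass:main} hold, and let $0<\varepsilon\leq B$, $t\leq p^\star-\varepsilon$ and $J=\lceil 16m^2B^2/\varepsilon^2\rceil$. Then:

i) the process with $m$ cuts has $T_J=\emptyset$;

ii) if all the matrices $\bA_i$ are multiples of the identity, the process with $m-1$ cuts has $T_J=\emptyset$. In particular, $\bar p_{m-1}=p^\star$ in this case.
\end{proposition}
\begin{proof}
Let $\bx\in G$. By Proposition~\ref{prop:shift} with $\Pi=\R^n$ and Lemma~\ref{lem:penalty}, there is a function $\psi=L_\lambda+\mu(\lambda)g-t$ with $\psi(\bx)\geq\varepsilon$ whose matrix $\bS$ has at most $m-1$ negative eigenvalues. We have $\bS\succeq\bQ$. Hence, if $W$ contains the eigenvectors of the negative eigenvalues, then $\bw^\top\bS\bw\geq-\|\bQ\|\,\|\bP\bw\|^2$, and \eqref{eq:curv} holds with $K=B$.

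In case i) we choose such a subspace $W$ with $\bx\in W$ and $1\leq\dim W\leq m$, and we write $|\bz|=\|\bz\|$. In case ii), $\bS-\bQ$ is a multiple of $\bI$. So we can use the same $W$ for all $\bx$, namely the span of eigenvectors for the $\min\{m-1,n\}$ smallest eigenvalues of $\bQ$, and we write $|\bz|=\|\bP\bz\|$.

Let $d=\varepsilon^2/(4mB)^2$, and suppose that $|\bz|\leq\rho$ on $T_j$, where $d\leq\rho\leq 1$. Since $3mB\sqrt{\rho d}<\varepsilon$, Lemma~\ref{lem:apex} with $\by={\bf 0}$ removes every $\bx\in T_j$ with $|\bx|\geq\rho-d$. Thus $|\bz|<\rho-d$ on $T_{j+1}$. Starting from $\rho=1$, we find $|\bz|\leq d$ on $T_{J-1}$. One more round, with $\rho=d$, gives $T_J=\emptyset$.
\end{proof}

With branching, the lower bound of Remark~\ref{rem:robust} is matched for general ellipsoids as well.

\begin{proposition}
\label{prop:branch}
Let Assumption~\ref{ass:main} hold and let $t<p^\star$. There is $\delta>0$ such that $R_{m-1}(T)=\emptyset$ for every compact convex set $T\subset G$ of diameter at most $\delta$.
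\end{proposition}
\begin{proof}
Take $\bx\in T$ and choose $\psi$ as in the previous proof, so that $\psi(\bx)\geq p^\star-t$. Since $\lambda\in D_\Lambda$ with $\Lambda=2B/|h_0|$, and $\mu(\lambda)\leq\|\bQ\|$, we have $\|\nabla\psi(\bx)\|\leq C$ for a constant $C$ depending only on the instance. Let $\bv_1,\ldots,\bv_k$, with $k\leq m-1$, be orthonormal eigenvectors for the negative eigenvalues of $\bS$, and let $u_j(\bz)=\delta+\bv_j^\top(\bz-\bx)$. The polyhedron $X=\{u_1\geq0,\ldots,u_k\geq 0\}$ contains $T$, and $|\bv_j^\top(\bz-\bx)|\leq u_j(\bz)+\delta$ on $X$. By \eqref{eq:curv} with $K=B$,
\[
\ell(\bz)=\psi(\bx)+\nabla\psi(\bx)^\top(\bz-\bx)-B\sum_{j=1}^k(u_j(\bz)+\delta)
\]
is a Lagrangian cut from $X$. On $T$ we have $\ell\geq p^\star-t-(C+3mB)\delta$, which is positive for small $\delta$.
\end{proof}

\section{Closing the gap of the CDT problem by moving a single cut}
\label{sec:cdt}
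In this section $m=2$, we write $h=h_1$, and $\lambda$ is a scalar. Proposition~\ref{prop:hull} closes the gap with two cuts per subproblem, taken from a growing pool. We now show that one cut is enough and that no pool is needed.

The idea is the following. The cut in \cite{Consolini23} has to keep the whole ellipsoid $\{h\leq 0\}$ on one side. For a given $\lambda$, however, it is enough to keep the feasible points at which $L_\lambda$ is small, since they include $F_t$. We prove that a hyperplane always separates these points from the infeasible points at which $L_\lambda$ is small, and that it can be carried along as $\lambda$ decreases to zero. The construction is close in spirit to \cite{Blekherman24}. There, building on \cite{Agrachev12}, a loop of aggregations with at most one negative eigenvalue is used to certify that three quadratic inequalities have no common solution. Our proof does not use this theory.

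\subsection{Level sets of a trust region problem}
The first step in the proof below is closely related to the theorem in \cite{Martinez94} that a trust region problem has at most one local and nonglobal minimizer. We give a direct argument.

\begin{lemma}
\label{lem:wells}
Let $\varphi$ be a quadratic function whose quadratic part has matrix $\bS\succeq-K\bI$. Assume that $M=\{\bx\in G:\varphi(\bx)\leq 0\}$ is the union of two disjoint nonempty compact sets $M^+$ and $M^-$. Then there are a unit eigenvector $\bv$ for the smallest eigenvalue of $\bS$ and a number $b\in(-1,1)$ such that $\bv^\top\bx>b$ on $M^+$, $\bv^\top\bx<b$ on $M^-$, and
\[
\varphi(\bx)\geq-K(\bv^\top\bx-b)^2\qquad\forall\,\bx\in G .
\]
\end{lemma}
\begin{proof}
In suitable orthonormal coordinates, $\varphi(\bx)=\sum_j(\gamma_jx_j^2-2\beta_jx_j)+\varphi({\bf 0})$, where $\gamma_1\leq\gamma_j$ and $\beta_j\geq 0$ for $j\geq 2$. Since $M$ is not convex, $\gamma_1<0$.

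\emph{Step 1: $M^+$ and $M^-$ are the path components of $M$.} The function $\varphi$ is concave in $x_1$. So from each point of $M$ we can reach the unit sphere, moving parallel to the first axis, without increasing $\varphi$. If $M$ had three or more components, three points of the sphere would lie in distinct components. These points lie on a circle contained in the sphere, and $\varphi$ is positive somewhere on each of the three arcs between them. For small $\delta>0$, the equation $\varphi=\delta$ would then have at least six solutions on the circle. This is impossible for a nonconstant trigonometric polynomial of degree at most two.

\emph{Step 2: points of $M$ with the same first coordinate lie in the same component.} Let $\bx\in M$ have $x_j<0$ for some $j\geq 2$, and let $\bx'$ be obtained by changing the sign of $x_j$. Then $\varphi(\bx')\leq\varphi(\bx)$. Consider the circle obtained by rotating $\bx$ in the coordinates $1$ and $j$. It lies in $G$, and on it $\varphi(\bz)$ equals $(\gamma_1-\gamma_j)z_1^2$ plus an affine function. Replacing this concave term with its tangent at $z_1=x_1$, we get an affine function which majorizes $\varphi$ on the circle and agrees with it at $\bx$ and $\bx'$. The subset of the circle where this affine function is nonpositive is path connected, contains $\bx$ and $\bx'$, and lies in $M$.

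By repeating this operation, we join $\bx$ within $M$ to the set $\{\bz\in M: z_1=x_1,\ z_2,\ldots,z_n\geq 0\}$. In the variables $\xi_j=z_j^2$, $j\geq 2$, this set is convex, because $g$ is affine and each term $\gamma_j\xi_j-2\beta_j\sqrt{\xi_j}$ is convex. Hence it is path connected, and Step 2 is proved.

\emph{Step 3: the quadratic minorant.} By Steps 1 and 2, the projections of $M^+$ and $M^-$ on the first axis are disjoint compact intervals. We orient the axis so that the interval of $M^+$ is on the right, and we choose $b_0$ strictly between the two. Then $|b_0|<1$ and $\varphi>0$ on $G\cap\{x_1=b_0\}$. A trust region problem with positive radius has no duality gap, and its dual optimum is attained \cite{More83}. Thus, there is $\mu\geq 0$ such that
\[
\theta(\tau)=\inf\{\varphi(\bx)+\mu g(\bx):\ \bx\in\R^n,\ x_1=\tau\}
\]
is positive at $\tau=b_0$ (for $n=1$ take $\mu=0$). By separability, $\theta(\tau)=(\gamma_1+\mu)\tau^2-2\beta_1\tau+\theta(0)$ with $\theta(0)$ finite. Moreover, $\theta(x_1)\leq\varphi(\bx)$ on $G$, so $\theta\leq 0$ on both intervals. It follows that $\theta$ is strictly concave and that its maximizer $b$ lies strictly between the intervals. Finally, $\theta(\tau)=\theta(b)+(\gamma_1+\mu)(\tau-b)^2\geq-K(\tau-b)^2$.
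\end{proof}

\subsection{The sequence of cuts}
\begin{proposition}
\label{prop:cdt}
Let $m=2$ and let Assumption~\ref{ass:main} hold. Let $0<\varepsilon\leq B$ and $t<p^\star-\varepsilon$. There are affine functions $\ell^{0},\ell^{1},\ldots,\ell^{N}$, with
\[
N\leq 85\,B^2/\varepsilon^2 ,
\]
such that $\ell^0$ is a negative constant, $\ell^N$ is a positive constant, and each $\ell^{r+1}$ is a Lagrangian cut from $\{\ell^r\leq 0\}$. In particular, $\bar p_1=p^\star$.
\end{proposition}
\begin{proof}
Let $s=t+\varepsilon$, $\Lambda=2B/|h_0|$, $J=\lceil 4B/\varepsilon\rceil$, and $\lambda_j=j\Lambda/J$ for $j=0,\ldots,J$. Define the compact sets
\[
M_j^\pm=\{\bx\in G:\ L_{\lambda_j}(\bx)\leq s,\ \pm h(\bx)\geq 0\}.
\]
A point of $M_j^+\cap M_j^-$ would be feasible with value at most $s<p^\star$, so the two sets are disjoint. For the same reason $M_0^-=\emptyset$. By Lemma~\ref{lem:penalty}, $M_J^+=\emptyset$.

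We first construct affine functions $\ell_j$ with $|\ell_j|\leq 4B$ on $G$ and
\begin{equation}
\label{eq:adapted}
\ell_j\geq s-L_{\lambda_j}\ \mbox{ on }M_j^+,\qquad-\ell_j\geq s-L_{\lambda_j}\ \mbox{ on }M_j^- .
\end{equation}
On $G$ we have $s-L_{\lambda_j}\leq p^\star-f+\Lambda|h_0|\leq 4B$. So we can take $\ell_j=4B$ if $M_j^-$ is empty, and $\ell_j=-4B$ if $M_j^+$ is empty. In particular, we set $\ell_0=4B$ and $\ell_J=-4B$. If both sets are nonempty, we apply Lemma~\ref{lem:wells} with $\varphi=L_{\lambda_j}-s$ and $K=\|\bQ\|$, and we take $\ell_j(\bx)=B(\bv^\top\bx-b)$. Since $|\bv^\top\bx-b|\leq 2$ on $G$ and $2K\leq B$, condition \eqref{eq:adapted} holds.

Next, fix $j\geq 1$ and let $\ell$ be any convex combination of $\ell_j$ and $\ell_{j-1}$. We claim that
\begin{equation}
\label{eq:margin}
|\ell(\bx)|\geq\Delta(\bx):=t+\varepsilon/2-L_{\lambda_j}(\bx)\qquad\forall\,\bx\in G .
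\end{equation}
We may assume that $\Delta(\bx)>0$. We have $L_{\lambda_{j-1}}(\bx)\leq L_{\lambda_j}(\bx)+\Lambda|h_0|/J\leq L_{\lambda_j}(\bx)+\varepsilon/2$. Hence both $s-L_{\lambda_j}(\bx)$ and $s-L_{\lambda_{j-1}}(\bx)$ are at least $\Delta(\bx)$. According to the sign of $h(\bx)$, the point $\bx$ belongs to $M_j^+\cap M_{j-1}^+$ or to $M_j^-\cap M_{j-1}^-$. By \eqref{eq:adapted}, the values $\ell_j(\bx)$ and $\ell_{j-1}(\bx)$ are both at least $\Delta(\bx)$ in the first case, and both at most $-\Delta(\bx)$ in the second. This proves \eqref{eq:margin}.

By \eqref{eq:margin}, $\ell+\varepsilon/2\leq L_{\lambda_j}-t$ on $G\cap\{\ell\leq 0\}$. Thus, every affine function which does not exceed $\ell+\varepsilon/2$ on $G$ is a Lagrangian cut from $\{\ell\leq 0\}$. Since $|\ell_{j-1}-\ell_j|\leq 8B$ on $G$, we can pass from $\ell_j$ to $\ell_{j-1}$ in $\lceil 16B/\varepsilon\rceil$ equal steps along the segment joining them. Doing so for $j=J,\ldots,1$ leads from $-4B$ to $4B$ in
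\[
\lceil 4B/\varepsilon\rceil\,\lceil 16B/\varepsilon\rceil\leq(5B/\varepsilon)(17B/\varepsilon)
\]
steps. By induction, the process with one cut has $T_r\subset\{\ell^r\leq 0\}$, so that $T_N=\emptyset$. Since $\varepsilon$ can be taken arbitrarily small, $\bar p_1=p^\star$.
\end{proof}

The construction does not use an optimal solution, and each move can be verified by solving one trust region problem with one linear constraint. The cut cannot be dispensed with, by Proposition~\ref{prop:lowgap} with $m=2$. In the following example the moves can be written down explicitly.

\begin{example}
Consider the instance from \cite{Burer13} with
\[
f(\bx)=-4x_1^2+2x_1x_2-2x_2^2+x_1+x_2,\qquad h(\bx)=3x_1^2+x_2^2-2 .
\]
Here $p^\star=-4$ and $\bar p=-4.25$. The adjustment of a single supporting hyperplane is reported in \cite{Consolini23} to stop at $-4.0362$. Let $u=x_1-x_2$ and $w=x_1+x_2$, so that $G=\{u^2+w^2\leq 2\}$ and
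\[
L_\lambda+4=w\big(w+1-(1-\lambda)u\big)+(2-\lambda)(2-u^2-w^2).
\]
Suppose that the current cut is $u\leq b$, with $|b|\leq\sqrt2$, and consider a point of $G$ which satisfies it. If $|b|\geq 1$, we take $\lambda=1-1/b\in[0,2]$ and obtain
\[
L_\lambda+4\geq w(w+1-u/b)\geq-(u-b)^2/4\geq 2(u-b).
\]
If $|b|<1$, we take $\lambda=1$. Since $w\geq-(1+w^2)/2\geq-(3-u^2)/2$, we obtain
\[
L_1+4=w+2-u^2\geq(1-u^2)/2\geq 2\min\{0,u+1\}\geq 2(u-b).
\]
Hence, for the target $t=-4-\varepsilon$, the function $2(u-b)+\varepsilon$ is a Lagrangian cut, and $b$ can be replaced with $b-\varepsilon/2$. Starting from $b=\sqrt2$, the cut excludes the whole ball after at most $\lceil 6/\varepsilon\rceil$ moves.
\end{example}

\section{Conclusions}
We have studied what can be certified by minimizing Lagrangian functions over a ball and a few linear cuts, when the cuts may depend on a target value. The number of cuts which a subproblem must contain is governed by the number $m$ of quadratic constraints, and not by the dimension. In the worst case exactly $m$ cuts are needed to obtain the convex hull of the feasible points which meet the target, and $m-2$ cuts may leave the dual bound unchanged. For strictly feasible CDT problems one moving cut closes the gap.

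Three questions remain open. The first is whether $\bar p_{m-1}=p^\star$ under Assumption~\ref{ass:main} for $m\geq 3$, which we have proved only for balls. The second concerns the number of subproblems. For $m\geq 3$ we have bounded the number of rounds, but for the total number of cuts we have shown only finiteness (Lemma~\ref{lem:finite}), and we do not know whether the exponent in Proposition~\ref{prop:cdt} is optimal. The third is practical, since we have run no experiments: it would be useful to know whether a cut moved by long, adaptively chosen steps is competitive with the adjustment of two supporting hyperplanes in \cite{Consolini23}.

\end{document}
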